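# Eigenvalue Distribution of Local Multilevel Preconditioners for Elliptic Equations with Unresolved Jump Coefficients on Bisection Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local V-cycle and BPX preconditioners of Chen, Holst, Xu and Zhu for linear finite elements on bisection grids with $L$ levels in dimension $d\ge2$. The coefficient is piecewise constant on a bi-Lipschitz image of a fixed simplicial partition, which no grid needs to resolve. For unresolved interfaces, the BPX smoothers are scaled by the largest local coefficient. After a fixed number of eigenvalues is discarded, the $k$th remaining eigenvalue is at least $c\min(1,k/L)^2$ for $d=2$ and at least $c/\log^2(e+n/k)$ for $d\ge3$, uniformly in the jumps. Here $n$ counts the elements meeting the codimension two faces at which quasi-monotonicity fails. If the initial grid separates disjoint cells of the partition, as it does in the resolved case, preconditioned conjugate gradients reach a tolerance $\eta$ in $O(L+\log(1/\eta))$ steps when $d=2$ or $n=0$. Examples on uniform grids show that the eigenvalue bounds are sharp for every $k$, and that the term $L$ is necessary for BPX in two dimensions.

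## 1. Introduction

This article concerns multilevel preconditioners for the linear finite element discretization of

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=g_D\ \text{ on }\Gamma_D,\qquad a\nabla u\cdot\mathbf n=g_N\ \text{ on }\partial\Omega\setminus\Gamma_D .$$

Here $\Omega\subset\mathbb R^d$, and $a$ is a positive constant on each of finitely many subdomains. These constants may differ by arbitrarily large factors.

Multilevel methods are robust when the coefficient is quasi-monotone [8]. Without this property their condition numbers can deteriorate, and Oswald [10] determined the worst case for BPX. Xu and Zhu [13] showed that on quasi-uniform grids the deterioration is only logarithmic once a few eigenvalues are discarded. Related results for adaptive grids and for reaction-diffusion equations are in [4] and [9].

The closest work is that of Chen, Holst, Xu and Zhu [5]. They consider bisection grids with $L$ levels in dimensions two and three, and assume that the initial grid resolves the subdomains. For their local BPX and V-cycle preconditioners they prove

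$$\kappa_{m_0}(BA)\lesssim L^2,\qquad \kappa(BA)\lesssim \begin{cases}L^2,&d=2,\\ 2^L,&d=3.\end{cases}$$

Here $m_0$ is the number of floating subdomains, and $\kappa_{m_0}$ is the condition number without the $m_0$ smallest eigenvalues. The resulting iteration bound for the preconditioned conjugate gradient (PCG) method with tolerance $\eta$ is $O(L\log L+L\log(1/\eta))$ for $d=2$ and $O(L^2+L\log(1/\eta))$ for $d=3$. Coarse grids that do not resolve the coefficient were treated by Scheichl, Vassilevski and Zikatanov [11], provided these grids are sufficiently fine near cross points and narrow gaps.

We strengthen the theorem of [5] in three ways.

1. **The interfaces need not be resolved.** The subdomains may be unions of cells of any fixed bi-Lipschitz image of a simplicial partition, in any dimension $d\ge2$. The grids may cut the cells arbitrarily, and no refinement near cross points is required. The V-cycle is unchanged. For BPX we specify a scaling of the smoothers, which is equivalent to that of [5] in the resolved case.

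2. **Every eigenvalue beyond the first $m_0$ gets its own bound.** We prove
$$\lambda_{m_0+k}(BA)\gtrsim\begin{cases}(1+n/k)^{-2},&d=2,\\ \log^{-2}(e+n/k),&d\ge3.\end{cases}$$
The number $n$ measures the refinement at the faces of codimension two where quasi-monotonicity fails. For $d=2$ we have $n\lesssim L$, and for $d\ge3$ it is the number of elements meeting these faces. Thus in three dimensions $\kappa_{m_0}\lesssim\log^2(e+\#\mathcal T)$, however strongly the grid $\mathcal T$ is graded, and $\kappa_{m_0}\lesssim1$ if there are no such edges.

3. **The iteration bound becomes additive in the plane.** Suppose that the initial grid satisfies the separation condition (S) below, which is automatic in the setting of [5]. Then PCG needs $O(L+\log(1/\eta))$ steps for $d=2$, and $O((L+\log(1/\eta))\log(e+n))$ steps for $d\ge3$. For $\eta$ a fixed power of the smallest mesh size, this replaces $O(L^2)$ steps by $O(L)$ when $d=2$ or $n=0$.

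For $d\ge3$ and a uniform grid with $n>0$, the case $k=1$ of item 2 gives the order $L^2$ again. Section 6 shows that this cannot be improved in general.

The proof extends a finite element function from each cell to the whole space. The multilevel norm is then bounded by the energy plus Hardy integrals of the differences of these extensions. Each Hardy integral reduces to a quadratic form on a tree, and only the trees belonging to faces of codimension two can produce more than a bounded number of small eigenvalues.

Section 2 fixes the assumptions. Section 3 proves the Hardy inequalities, and Section 4 constructs the space decomposition. The main theorems are in Section 5, and the examples are in Section 6.

We write $x\lesssim y$ for $x\le Cy$, and $x\eqsim y$ if also $y\lesssim x$. Constants may depend on $\Omega$, the initial grid, shape regularity, the reference partition and bi-Lipschitz constant in (A), and the smoother constants in (5.1). They do not depend on the values of $a$ or on the refinement.

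## 2. Preliminaries

### 2.1. Notation and Problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a Lipschitz polyhedral domain, scaled to have diameter one. Let $\mathcal T_0$ be a conforming triangulation, and let $\Gamma_D$ be a nonempty union of its closed boundary $(d-1)$-simplices. Let $\mathcal T$ be a conforming grid obtained from $\mathcal T_0$ by bisection. The space $V$ consists of the continuous piecewise linear functions on $\mathcal T$ that vanish on $\Gamma_D$. Put

$$A(u,v)=\int_\Omega a\nabla u\cdot\nabla v,\qquad \|v\|_A^2=A(v,v),\qquad \|v\|_{0,a}^2=\int_\Omega av^2 .$$

The discrete problem is $Au=b$ with $A:V\to V'$. For a set $G$, the symbol $\|\cdot\|_G$ denotes the $L^2(G)$ norm. The open ball with centre $x$ and radius $r$ is $U(x,r)$.

Let $h$ be the continuous piecewise linear function on $\mathcal T$ whose value at a vertex is the diameter of its patch, and let $h_{\min}=\min h$. Let $L$ be one plus the largest generation of an element of $\mathcal T$, so that $L\eqsim1+|\log h_{\min}|$.

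We assume the following throughout.

**(A)** There are a Lipschitz polyhedral domain with a fixed conforming triangulation and a bi-Lipschitz map $F$ of its closure onto $\overline\Omega$. The images of the closed $d$-simplices are called *cells*, and the images of their lower-dimensional subsimplices are called *faces*. On each cell $K$ the coefficient equals a constant $a_K>0$, and $\Gamma_D$ is a union of $(d-1)$-faces.

This allows curved interfaces but excludes cusps. In the *resolved case* of [5], $F$ is the identity and the cells are the elements of $\mathcal T_0$.

The cells are grouped into subdomains, each connected through $(d-1)$-faces and carrying a constant coefficient. A subdomain is *floating* if it has no $(d-1)$-face in $\Gamma_D$. Let $m_0$ be the number of floating subdomains. Let $\widetilde V\subset V$ consist of the functions with mean zero on each of them. Its codimension is at most $m_0$, and the Poincaré and Friedrichs inequalities give

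$$\|v\|_{0,a}\lesssim\|v\|_A\qquad(v\in\widetilde V).\tag{2.1}$$

Let $\mathcal K$ consist of the cells and one further member, $\Gamma_D$, with $a_{\Gamma_D}=\infty$.

**Definition 2.1.** A *contact* is a triple $\gamma=(K,K',\sigma)$, where $K\ne K'$ belong to $\mathcal K$ and $\sigma\subset K\cap K'$ is a face. Put $a_\gamma=\min(a_K,a_{K'})$.

A contact with $\dim\sigma=d-2$ is *regular* if there is a chain $K=K_0,\dots,K_r=K'$ in $\mathcal K$ such that all $a_{K_j}\ge a_\gamma$ and consecutive members share a $(d-1)$-face containing $\sigma$. Otherwise the contact and the face $\sigma$ are *singular*.

Regularity is a form of quasi-monotonicity around $\sigma$. Singular faces are points for $d=2$ and edges for $d=3$. Define

$$
\begin{aligned}
d=2:&\quad n=\sum_{z\text{ singular}}\bigl(1+|\log h(z)|\bigr),&\Phi(t)&=(1+t)^2,\\
d\ge3:&\quad n=\#\{\tau\in\mathcal T:\tau\text{ meets a singular face}\},&\Phi(t)&=\log^2(e+t).
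\end{aligned}
$$

In both cases $\Phi(n)\lesssim L^2$, and $\Phi(Ct)\lesssim\Phi(t)$ for fixed $C$.

For a hat function $\phi$ of any grid, including those at Dirichlet vertices, let $p_\phi$ be its vertex, $\omega_\phi$ its support and $h_\phi=\operatorname{diam}\omega_\phi$. A cell $K$ is *attached* to $\phi$ if $|K\cap\omega_\phi|>0$, and $\Gamma_D$ is attached to $\phi$ if $p_\phi\in\Gamma_D$. Some statements use the following condition.

**(S)** Any two members of $\mathcal K$ attached to the same hat function of $\mathcal T_0$ intersect.

In the resolved case both members contain the vertex, so (S) holds. It also holds whenever the patches of $\mathcal T_0$ have diameter less than the least distance between disjoint members of $\mathcal K$.

### 2.2. Preconditioned Conjugate Gradient Method

For a symmetric positive definite $B:V'\to V$, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $BA$, and put $\kappa_m=\lambda_{\max}/\lambda_{m+1}$. By the minimax principle, $\lambda_k\ge1/C$ if $\langle B^{-1}v,v\rangle\le C\|v\|_A^2$ on a subspace of codimension less than $k$.

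We use the classical estimate with outlying eigenvalues [1]. If $m<\dim V$ and $k\ge m$, the PCG iterates satisfy

$$\frac{\|u-u_k\|_A}{\|u-u_0\|_A}\le2\,e^{-2(k-m)/\sqrt{\kappa_m}}\prod_{j=1}^m\frac{\lambda_{\max}}{\lambda_j}.\tag{2.2}$$

It follows by multiplying $\prod_{j\le m}(1-\lambda/\lambda_j)$ by a Chebyshev polynomial for $[\lambda_{m+1},\lambda_{\max}]$.

## 3. Hardy Inequalities at the Contacts

### 3.1. Notation on Cells and Triangulations

Write $\delta_\sigma(x)=\operatorname{dist}(x,\sigma)$. The following properties hold for simplices and are preserved by $F$. For a cell $K$, an $s$-dimensional face $\sigma$, and intersecting $K_1,K_2\in\mathcal K$,

$$|K\cap U(x,r)|\gtrsim r^d\qquad(x\in K,\ 0<r\le1),\tag{3.1}$$

$$|\{x\in U(y,r):\delta_\sigma(x)\le t\}|\lesssim t^{d-s}r^s\qquad(0<t\le r),\tag{3.2}$$

$$\operatorname{dist}(x,K_1\cap K_2)\lesssim\operatorname{dist}(x,K_1)+\operatorname{dist}(x,K_2)\qquad(x\in\overline\Omega).\tag{3.3}$$

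Each cell has a bounded linear extension operator $\mathcal E_K:H^1(K)\to H^1(\mathbb R^d)$. To obtain it, extend from the reference simplex, transport the result to $\Omega$ by $F$, and extend from $\Omega$. With $\bar v_K$ the mean of $v$ on $K$, set

$$v^K=\bar v_K+\mathcal E_K(v-\bar v_K),\qquad v^{\Gamma_D}=0 .$$

Then $v^K=v$ on $K$, and for every fixed ball $U$,

$$\|\nabla v^K\|_{\mathbb R^d}\lesssim\|\nabla v\|_K,\qquad \|v^K\|_U\lesssim\|v\|_{H^1(K)}.\tag{3.4}$$

We also use standard facts about shape regular triangulations of a Lipschitz domain. The elements in $\omega_\phi$ have diameter $\eqsim h_\phi$, and the Poincaré constant of $\omega_\phi$ is $\lesssim h_\phi$. On $\overline\Omega$, the Lipschitz constant of $\phi$ is $\lesssim h_\phi^{-1}$ and that of $h$ is $\lesssim1$. Finally, if $\phi$ is positive at some point of $\Gamma_D$, then $p_\phi\in\Gamma_D$.

Let $\ell_\phi(w)$ be the value at $p_\phi$ of the $L^2(\omega_\phi)$-projection of $w$ onto the affine functions. It equals $w(p_\phi)$ for affine $w$, and

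$$|\ell_\phi(w)|^2\lesssim h_\phi^{-d}\|w\|_{\omega_\phi}^2,\qquad \|w-\ell_\phi(w)\|_{\omega_\phi}\lesssim h_\phi\|\nabla w\|_{\omega_\phi}.\tag{3.5}$$

### 3.2. Technical Lemmas

The first lemma holds however small the intersection of the cell with the patch is.

**Lemma 3.1.** *For $v\in V$, a cell $K$ and a hat function $\phi$ of $\mathcal T$,*

$$|K\cap\omega_\phi|\,|v(p_\phi)-\ell_\phi(v^K)|^2\lesssim h_\phi^2\|\nabla v^K\|_{\omega_\phi}^2 .$$

*Proof.* The function $v$ is affine on each element of $\omega_\phi$. Hence $v(p_\phi)=v^K(x)+\nabla v^K(x)\cdot(p_\phi-x)$ for almost every $x\in K\cap\omega_\phi$. Subtract $\ell_\phi(v^K)$, square, integrate over $K\cap\omega_\phi$ and use (3.5). ∎

For a contact $\gamma=(K,K',\sigma)$ define

$$H_\gamma(v)=a_\gamma\int_\Omega\frac{|v^K-v^{K'}|^2}{(\delta_\sigma+h)^2},\qquad \mathcal H(v)=\sum_\gamma H_\gamma(v).$$

We associate a tree with $\gamma$. Let $s=\dim\sigma$, and let $\chi:[0,1]^s\to\sigma$ be a bi-Lipschitz bijection. A dyadic cube $Q\subset[0,1]^s$ of depth $l$ has side $r_Q=2^{-l}$ and weight $\mu_Q=r_Q^{d-2}$. Its parent is $\widehat Q$. For $s=0$ we use one formal cube at each depth.

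Start from the root $Q_0=[0,1]^s$, and split $Q$ into its $2^s$ children whenever $r_Q>\min_{\chi(Q)}h$. This gives a finite tree $\mathcal Q$. Since $h$ is Lipschitz and $h\le1$,

$$r_Q\le h\lesssim r_Q\quad\text{on }\chi(Q)\text{ for every leaf }Q.\tag{3.6}$$

For a function $f$ on $\mathcal Q$ put

$$\mathcal M(f)=\sum_Q\mu_Qf_Q^2,\qquad \mathcal D(f)=\sum_{Q\ne Q_0}\mu_Q(f_Q-f_{\widehat Q})^2+\sum_{Q\text{ leaf}}\mu_Qf_Q^2 .$$

**Lemma 3.2.** *There are linear functionals $f_Q=f_Q(v)$ on $V$ such that*

$$H_\gamma(v)\lesssim\|v\|_A^2+\mathcal M(f),\qquad \mathcal D(f)\lesssim\|v\|_A^2,\qquad f_{Q_0}^2\lesssim\|v\|_A^2+\|v\|_{0,a}^2 .$$

*If $\gamma$ is singular, then $\#\mathcal Q\lesssim n$.*

*Proof.* Write $\delta=\delta_\sigma$ and $w=a_\gamma^{1/2}(v^K-v^{K'})$. By (3.4), $\|\nabla w\|_{\mathbb R^d}\lesssim\|v\|_A$.

Let $x_Q$ be the image of the centre of $Q$. Choose $C_1\ge1$ with $\operatorname{diam}\chi(Q)\le C_1r_Q$ for all $Q$, and put $U_Q=U(x_Q,2C_1r_Q)$. Then $U_Q\subset U_{\widehat Q}$ and $\overline\Omega\subset U_{Q_0}$. Balls of equal depth have bounded overlap. Let $f_Q$ be the mean of $w$ on $U_Q$. The bound for $f_{Q_0}$ follows from (3.4).

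*Oscillations.* Let $q=2d/(d+2)$. By (3.2), $\int_{U_Q}(\delta/r_Q)^{-1/2}\lesssim r_Q^d$. The Sobolev–Poincaré and Hölder inequalities therefore give

$$\|w-f_Q\|_{U_Q}^2\lesssim\|\nabla w\|_{L^q(U_Q)}^2\lesssim r_Q^2\int_{U_Q}(\delta/r_Q)^{1/d}|\nabla w|^2 .$$

If $x\in U_Q$, then $r_Q\gtrsim\delta(x)$. Summing a geometric series at each $x$ yields

$$\sum_Qr_Q^{-2}\|w-f_Q\|_{U_Q}^2\lesssim\|v\|_A^2.\tag{3.7}$$

Since $\mu_Q(f_Q-f_{\widehat Q})^2\lesssim r_Q^{-2}\|w-f_{\widehat Q}\|^2_{U_{\widehat Q}}$, this also bounds the first sum in $\mathcal D(f)$.

*The Hardy integral.* Given $x\in\Omega$, let $y\in\sigma$ be a nearest point. Follow a branch of cubes with $y\in\chi(Q)$ from the root to a leaf, and take the last $Q$ with $x\in U_Q$. If $Q$ is a leaf, then $r_Q\le h(y)\lesssim h(x)+\delta(x)$. Otherwise $x$ lies outside the next ball, so $\delta(x)\ge r_Q/2$. Hence

$$(\delta+h)^{-2}\lesssim\sum_Qr_Q^{-2}\mathbf 1_{U_Q}\quad\text{on }\Omega .$$

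Together with (3.7), this proves the bound for $H_\gamma$.

*Leaves.* For a leaf $Q$, choose a hat function $\phi$ of $\mathcal T$ with $\phi(x_Q)\ge1/(d+1)$. By (3.6), $h_\phi\eqsim r_Q$, and $\omega_\phi$ contains $\Omega\cap U(x_Q,cr_Q)$ for some $c\gtrsim1$. If $K$ is a cell, then $|K\cap\omega_\phi|\gtrsim r_Q^d$ by (3.1). Lemma 3.1 and (3.5) then give

$$\|v^K-v(p_\phi)\|_{\omega_\phi}\lesssim r_Q\|\nabla v^K\|_{\omega_\phi}.$$

If $K=\Gamma_D$, then $p_\phi\in\Gamma_D$ and both sides vanish. The same estimate holds for $K'$. As $|\omega_\phi\cap U_Q|\gtrsim r_Q^d$, we obtain

$$\mu_Qf_Q^2\lesssim r_Q^{-2}\|w-f_Q\|_{U_Q}^2+a_\gamma\bigl(\|\nabla v^K\|_{\omega_\phi}^2+\|\nabla v^{K'}\|_{\omega_\phi}^2\bigr).$$

Each $\phi$ is chosen by boundedly many leaves, because their centres lie in $\omega_\phi$ and their sides are comparable to $h_\phi$. Summing and using (3.4) and (3.7) bounds the second sum in $\mathcal D(f)$.

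*Size of the tree.* Let $\gamma$ be singular. For $d=2$ the tree is a path with $\lesssim1+|\log h(\sigma)|$ nodes. For $d\ge3$ at least half of the nodes are leaves, and by (3.6) each element contains $x_Q$ for boundedly many leaves. ∎

### 3.3. Estimates for the Contact Form

The children of $Q$ have total weight $2^{s-d+2}\mu_Q$. The estimates therefore depend on whether $s$ is greater than, less than or equal to $d-2$.

**Lemma 3.3.** *Let $\gamma=(K,K',\sigma)$ be a contact and $s=\dim\sigma$.*

1. *If $s=d-1$, or if $\gamma$ is regular, then $H_\gamma(v)\lesssim\|v\|_A^2$.*
2. *If $s\le d-3$, then $H_\gamma(v)\lesssim\|v\|_A^2+\|v\|_{0,a}^2$ and $H_\gamma(v)\lesssim h_{\min}^{2-d}\|v\|_A^2$.*
3. *If $\gamma$ is singular and $j\ge1$ is an integer, then $H_\gamma(v)\lesssim\Phi(n/j)\|v\|_A^2$ on a subspace of $V$ of codimension less than $j$.*

*Proof.* We use Lemma 3.2 and the inequality $x^2\le\frac32y^2+3(x-y)^2$.

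(1) If $s=d-1$, every $Q$ that is not a leaf satisfies

$$\mu_Qf_Q^2\le\sum_{\widehat R=Q}\mu_R\Bigl(\tfrac34f_R^2+\tfrac32(f_R-f_Q)^2\Bigr).$$

Summing and adding the leaves gives $\mathcal M\le\frac34\mathcal M+\frac32\mathcal D$, so $\mathcal M\le6\mathcal D$.

If $\gamma$ is regular, take a chain without repetitions, and let $\sigma_j\supset\sigma$ be the $(d-1)$-face shared by $K_{j-1}$ and $K_j$. The contacts $\gamma_j=(K_{j-1},K_j,\sigma_j)$ satisfy $a_{\gamma_j}\ge a_\gamma$ and $\delta_{\sigma_j}\le\delta_\sigma$. Telescoping gives $H_\gamma\lesssim\sum_jH_{\gamma_j}$.

(2) Now the children carry at most half the weight of their parent. Bounding each $f_Q^2$ in terms of $f_{\widehat Q}^2$ gives $\mathcal M\le f_{Q_0}^2+\frac34\mathcal M+3\mathcal D$. This proves the first estimate. For the second, telescope along one branch from the root to a leaf. The Cauchy–Schwarz inequality and (3.6) give

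$$f_{Q_0}^2\lesssim\mathcal D\sum_{Q\text{ on the branch}}\mu_Q^{-1}\lesssim h_{\min}^{2-d}\,\mathcal D .$$

(3) Put $t=\#\mathcal Q/j$. Choose a deepest node whose subtree has more than $t$ nodes, mark it, and detach that subtree. Repeat this on the remaining tree as long as possible. Each step detaches more than $t$ nodes, so fewer than $j$ nodes are marked. Every connected set of unmarked nodes of $\mathcal Q$ has at most $t$ nodes. Restrict $v$ by requiring $f_Q(v)=0$ at the marked nodes.

We now apply Cheeger's level set argument [3]. For $\xi>0$, let $\mathcal C$ be a connected component of $\{Q:f_Q^2>\xi\}$, with top node $R$. Then $\#\mathcal C\le t$.

For $d=2$ all weights equal one, so $\mu(\mathcal C)\le t\mu_R$. For $d\ge3$, the nodes of $\mathcal C$ lying $l$ levels below $R$ have total weight at most $\min(1,t2^{-(d-2)l})\mu_R$. In both cases,

$$\mu(\mathcal C)\lesssim\Phi(t)^{1/2}\mu_R .$$

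Since $s=d-2$, the weight of a parent equals the total weight of its children. Hence

$$\mu_R=\sum_{Q\in\mathcal C,\ Q\text{ leaf}}\mu_Q+\sum_{Q\notin\mathcal C,\ \widehat Q\in\mathcal C}\mu_Q .$$

In the last sum $f_Q^2\le\xi<f_{\widehat Q}^2$. Sum over the components, integrate in $\xi$ and apply the Cauchy–Schwarz inequality:

$$\mathcal M\lesssim\Phi(t)^{1/2}\Bigl(\sum_{Q\text{ leaf}}\mu_Qf_Q^2+\sum_{Q\ne Q_0}\mu_Q|f_Q^2-f_{\widehat Q}^2|\Bigr)\lesssim\Phi(t)^{1/2}\mathcal D^{1/2}\mathcal M^{1/2}.$$

Thus $\mathcal M\lesssim\Phi(t)\mathcal D$, and $t\lesssim n/j$. ∎

**Theorem 3.4.** *For every $k\ge1$ there is a subspace $W_k\subset V$ of codimension less than $k$ on which*

$$\mathcal H(v)\lesssim\Phi(n/k)\|v\|_A^2+\|v\|_{0,a}^2 .$$

*For $d=2$ the last term can be omitted. For $d\ge3$, every $v\in V$ also satisfies $\mathcal H(v)\lesssim h_{\min}^{2-d}\|v\|_A^2$.*

*Proof.* Let $P\lesssim1$ be the number of singular contacts. If $P=0$, take $W_k=V$. Otherwise intersect the subspaces from Lemma 3.3(3) with $j=\lceil k/P\rceil$. The codimension is at most $P(j-1)<k$, and $n/j\le Pn/k$.

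Now sum Lemma 3.3 over all contacts. Case (2) does not occur for $d=2$. For the last assertion take $j=1$ and use $\Phi(n)\lesssim L^2\lesssim h_{\min}^{2-d}$. ∎

## 4. Bisection Grids and Space Decomposition

### 4.1. Compatible Bisections

As in [5], we assume:

**(B1)** All grids produced from $\mathcal T_0$ by the bisection rule are uniformly shape regular.

**(B2)** All uniform refinements of $\mathcal T_0$ are conforming.

We use the decomposition theorem for bisection grids ([5, Theorem 4.1], [6]). It states that there are conforming bisection grids $\mathcal T_0,\mathcal T_1,\dots,\mathcal T_N=\mathcal T$ such that $\mathcal T_i$ arises from $\mathcal T_{i-1}$ by bisecting all elements around one edge at its midpoint $p_i$.

Step $i$ creates the hat function at $p_i$, replaces those at the two endpoints of the edge, and leaves all others unchanged. The subspaces are as follows.

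- $V_0$ is the finite element space on $\mathcal T_0$.
- For $1\le i\le N$, $V_i$ is spanned by the three new hat functions of step $i$, omitting those at Dirichlet vertices. The union of the three supports is $\widetilde\omega_i$.
- $V_{N+1},\dots,V_J$ are the spans of the individual basis functions of $V$. For these indices, $p_i$ is the vertex, $\widetilde\omega_i$ is the support and $\mathcal T_i=\mathcal T$.

Put $\widetilde\omega_0=\overline\Omega$ and $h_i=\operatorname{diam}\widetilde\omega_i$.

The hat function of $\mathcal T_i$ at $p_i$ vanishes at all other vertices of $\mathcal T_i$ and has Lipschitz constant $\lesssim h_i^{-1}$. This gives the following packing property.

**(P)** In each of the ranges $1\le i\le N$ and $N<i\le J$, the points $p_i$ with $h_i\eqsim r$ have mutual distances $\gtrsim r$.

Moreover, if $i\le j$ and $|\widetilde\omega_i\cap\widetilde\omega_j|>0$, then $h_j\lesssim h_i$, because $\mathcal T_j$ refines $\mathcal T_i$.

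Let $\widehat a_\phi$ and $\widehat a_\tau$ be the essential suprema of $a$ on $\omega_\phi$ and on an element $\tau$. For $v=\sum_\phi\alpha_\phi\phi\in V_i$, define

$$[v]_i^2=\begin{cases}\sum_{\tau\in\mathcal T_0}\widehat a_\tau\|\nabla v\|_\tau^2,&i=0,\\[2pt] h_i^{d-2}\sum_\phi\widehat a_\phi\alpha_\phi^2,&1\le i\le N,\\[2pt] \|v\|_A^2,&N<i\le J.\end{cases}$$

Then $\|v\|_A\lesssim[v]_i$ for all $i$, and

$$a|\nabla v|^2\lesssim h_i^{-d}[v]_i^2\quad\text{almost everywhere, for }i\le N.\tag{4.1}$$

In the resolved case $[v]_0=\|v\|_A$, and $[v]_i\eqsim h_i^{-1}\|v\|_{0,a}\eqsim\|v\|_A$ for $i\ge1$. Indeed, $a$ is then constant on each element, and each element of $\mathcal T_i$ has a vertex at which $v\in V_i$ vanishes.

The multilevel norm is

$$|||v|||^2=\min\Bigl\{\sum_{i=0}^J[v_i]_i^2:\ v=\sum_{i=0}^Jv_i,\ v_i\in V_i\Bigr\}.$$

### 4.2. A Local Quasi-Interpolation

For a hat function $\phi$ of any $\mathcal T_i$, let $K_\phi$ be an attached member of $\mathcal K$ with the largest coefficient. Ties are broken by a fixed ordering. Define

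$$\nu_\phi=\ell_\phi(v^{K_\phi}),\qquad I_iv=\sum_{\phi\text{ of }\mathcal T_i}\nu_\phi\,\phi .$$

Taking nodal values from the largest neighbouring coefficient is a familiar device [8, 9]. Here it is applied to the extensions $v^K$.

At Dirichlet vertices $\nu_\phi=0$. Since $\nu_\phi$ depends only on $v$ and $\phi$, we have $(I_i-I_{i-1})v\in V_i$ for $1\le i\le N$.

Let

$$\rho_\phi=h_\phi^{-2}\sum_{K\ne K'\text{ attached to }\phi}\min(a_K,a_{K'})\,\|v^K-v^{K'}\|_{\omega_\phi}^2 .$$

For every cell $K$ attached to $\phi$ we have $a_K\le a_{K_\phi}$, so (3.5) gives

$$a_Kh_\phi^{d-2}|\nu_\phi-\ell_\phi(v^K)|^2\lesssim\rho_\phi.\tag{4.2}$$

**Lemma 4.1.** *With the sum taken over the distinct hat functions of $\mathcal T_0,\dots,\mathcal T_N$,*

$$\sum_\phi\rho_\phi\lesssim\mathcal H(v)+\|v\|_A^2+\|v\|_{0,a}^2 .$$

*Under (S), the last two terms can be omitted.*

*Proof.* Fix $K\ne K'$, and suppose first that they intersect. If both are attached to $\phi$ and $x\in\omega_\phi$, then (3.3) gives

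$$h_\phi\gtrsim r(x):=\operatorname{dist}(x,K\cap K')+h(x).$$

By (P), the sum of $h_\phi^{-2}$ over all these $\phi$ is $\lesssim r(x)^{-2}$. As $K\cap K'$ is a union of faces, this pair contributes $\lesssim\mathcal H(v)$.

If $K$ and $K'$ are disjoint, they can both be attached to $\phi$ only when $h_\phi\gtrsim1$. There are boundedly many such $\phi$, and (3.4) bounds their contribution by $C(\|v\|_A^2+\|v\|_{0,a}^2)$.

Under (S) this second case does not occur. To see this, choose a hat function $\psi$ of $\mathcal T_0$ with $\psi(p_\phi)>0$. Then $\omega_\phi\subset\omega_\psi$, and $p_\phi\in\Gamma_D$ implies $p_\psi\in\Gamma_D$. So every member attached to $\phi$ is attached to $\psi$. ∎

### 4.3. Stable Space Decomposition

We need a dyadic form of Dorronsoro's estimate for affine approximation [7]. Let $\mathcal P_1$ denote the affine functions.

**Lemma 4.2.** *If $w$ differs from a function in $H^1(\mathbb R^d)$ by a constant, then*

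$$\sum_{i=1}^Nh_i^{-2}\inf_{q\in\mathcal P_1}\|w-q\|_{\widetilde\omega_i}^2\lesssim\|\nabla w\|_{\mathbb R^d}^2 .$$

*Proof.* We may assume $w\in H^1(\mathbb R^d)$. Let $w_l$ be the part of $w$ with frequencies $|\xi|\le2^l$. For $2^{-l-1}<h_i\le2^{-l}$, apply the Bramble–Hilbert lemma to $w_l$ on $U(p_i,2^{-l})$. For fixed $l$ these balls have bounded overlap by (P). The sum is therefore bounded by a multiple of

$$\sum_{l\ge0}\bigl(4^l\|w-w_l\|_{\mathbb R^d}^2+4^{-l}\|\nabla^2w_l\|_{\mathbb R^d}^2\bigr)\lesssim\int|\widehat w|^2\Bigl(\sum_{2^l<|\xi|}4^l+\sum_{2^l\ge|\xi|}4^{-l}|\xi|^4\Bigr)d\xi .$$

The expression in the last parentheses is $\lesssim|\xi|^2$. ∎

**Theorem 4.3 (Stable Decomposition).** *Every $v\in V$ satisfies*

$$|||v|||^2\lesssim\|v\|_A^2+\mathcal H(v)+\|v\|_{0,a}^2 .$$

*Under (S), the last term can be omitted.*

*Proof.* Take $v_0=I_0v$ and $v_i=(I_i-I_{i-1})v$ for $1\le i\le N$. Let $v_{N+1},\dots,v_J$ be the nodal components of $v-I_Nv$. By Lemma 4.1, it suffices to prove

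$$\sum_i[v_i]_i^2\lesssim\|v\|_A^2+\sum_\phi\rho_\phi .$$

*The initial grid.* For $\tau\in\mathcal T_0$, choose a cell $K$ with $|K\cap\tau|>0$ and $a_K=\widehat a_\tau$. It is attached to the hat functions $\phi,\psi$ of any two vertices of $\tau$. The functional $\ell_\phi-\ell_\psi$ annihilates constants. By (4.2), (3.5) and the Poincaré inequality on $\Omega$,

$$a_K|\nu_\phi-\nu_\psi|^2\lesssim\rho_\phi+\rho_\psi+a_K\|\nabla v^K\|_\Omega^2 .$$

Together with (3.4), this bounds $[v_0]_0^2$.

*The bisections.* Let $\phi$ be a basis function of $V_i$ with $1\le i\le N$, and put $K=K_\phi$. Then $a_K=\widehat a_\phi$. The coefficient of $\phi$ in $v_i$ is

$$\alpha_\phi=\Bigl(\ell_\phi(v^K)-\sum_\psi\psi(p_\phi)\ell_\psi(v^K)\Bigr)+\sum_\psi\psi(p_\phi)\bigl(\ell_\psi(v^K)-\nu_\psi\bigr).$$

Here $\psi$ runs over the one or two hat functions of $\mathcal T_{i-1}$ that are positive at $p_\phi$. Each satisfies $\omega_\phi\subset\omega_\psi\subset\widetilde\omega_i$, so $K$ is attached to $\psi$. The first parenthesis vanishes when $v^K$ is replaced by an affine function. Hence (3.5) and (4.2) give

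$$\widehat a_\phi h_i^{d-2}\alpha_\phi^2\lesssim a_Kh_i^{-2}\inf_{q\in\mathcal P_1}\|v^K-q\|_{\widetilde\omega_i}^2+\sum_\psi\rho_\psi .$$

Each $\psi$ occurs only at the step in which it is replaced. Sum over $i$, apply Lemma 4.2 to each of the finitely many $v^K$, and use (3.4).

*The finest grid.* The coefficient of a basis function $\phi$ of $V$ in $v-I_Nv$ is $\alpha_\phi=v(p_\phi)-\nu_\phi$. By Lemma 3.1 and (4.2), with sums over the cells,

$$\alpha_\phi^2\|\phi\|_A^2\lesssim h_\phi^{-2}\sum_Ka_K|K\cap\omega_\phi|\,\alpha_\phi^2\lesssim\sum_Ka_K\|\nabla v^K\|_{\omega_\phi}^2+\rho_\phi .$$

The patches of $\mathcal T$ have bounded overlap, so summation completes the proof. ∎

### 4.4. Strengthened Cauchy–Schwarz Inequality

The next proof follows the usual argument [6, 12]. The new feature is that the enlarged norm $[\cdot]_i$ is needed only for the coarser function. This will allow exact local solves on cut patches.

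**Lemma 4.4.** *For $v_i,z_i\in V_i$,*

$$\sum_{0\le i\le j\le J}\Bigl(\frac{h_i}{h_j}\Bigr)^{1/4}|A(v_i,z_j)|\lesssim\Bigl(\sum_i[v_i]_i^2\Bigr)^{1/2}\Bigl(\sum_j\|z_j\|_A^2\Bigr)^{1/2}.$$

*The same estimate holds without the factor $(h_i/h_j)^{1/4}$.*

*Proof.* A nonzero term requires $|\widetilde\omega_i\cap\widetilde\omega_j|>0$, and hence $h_j\lesssim h_i$. So the second assertion follows from the first. For such a term,

$$|A(v_i,z_j)|\lesssim(h_j/h_i)^{d/2}[v_i]_i\|z_j\|_A .$$

For $i\le N$ this follows from (4.1). For $i>N$ it is the Cauchy–Schwarz inequality, because then $h_i\eqsim h_j$.

Let $\Sigma_i$ be the union of the boundaries of the cells and of the elements of $\mathcal T_i$ in $\widetilde\omega_i$. Suppose that the connected set $\widetilde\omega_j$ overlaps $\widetilde\omega_i$ but misses $\Sigma_i$. Then it lies in the interior of one cell and of one element. There $a\nabla v_i$ is constant and $z_j$ has compact support, so $A(v_i,z_j)=0$.

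Consider the remaining pairs with $2^l\le h_i/h_j<2^{l+1}$, where $l\ge-C$. By (P) and (3.2), each $i$ occurs in $\lesssim2^{l(d-1)}$ of them. By (P), each $j$ occurs in $\lesssim1$ of them. The Cauchy–Schwarz inequality bounds their contribution by the asserted right-hand side times

$$C\,2^{l/4}\,2^{-ld/2}\,2^{l(d-1)/2}=C\,2^{-l/4}.$$

This is summable in $l$. ∎

## 5. Multilevel Preconditioners

### 5.1. BPX (Additive) Preconditioner

Choose inner products $r_i$ on $V_i$ with

$$r_0=A,\qquad r_i(v,v)\eqsim[v]_i^2\quad(1\le i\le J).\tag{5.1}$$

For $g\in V'$, let $y_i\in V_i$ solve $r_i(y_i,z)=\langle g,z\rangle$ for all $z\in V_i$, and put $Bg=\sum_iy_i$. In the resolved case, (5.1) is equivalent to the smoother condition of [5]. We use the standard identity [12, 14]

$$\langle B^{-1}v,v\rangle=\min_{v=\sum v_i}\sum_ir_i(v_i,v_i).\tag{5.2}$$

**Lemma 5.1.** *The BPX preconditioner satisfies $\|v\|_A^2\lesssim\langle B^{-1}v,v\rangle\lesssim|||v|||^2$.*

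*Proof.* The upper bound follows from (5.2) and $\|v_0\|_A\le[v_0]_0$. For any decomposition, Lemma 4.4 gives $\|\sum_{i\ge1}v_i\|_A^2\lesssim\sum_{i\ge1}[v_i]_i^2$. Adding $v_0$ proves the lower bound. ∎

### 5.2. Multigrid (Multiplicative) Preconditioner

Let $P_i$ be the $A$-orthogonal projection onto $V_i$. The V-cycle of [5] uses Gauss–Seidel smoothing on the finest grid and exact solves on $V_N,\dots,V_0$. It is defined by

$$I-BA=E^*E,\qquad E=(I-P_0)(I-P_1)\cdots(I-P_J),$$

where $E^*$ is the $A$-adjoint of $E$.

**Lemma 5.2.** *The V-cycle is positive definite and satisfies $\|v\|_A^2\le\langle B^{-1}v,v\rangle\lesssim|||v|||^2$.*

*Proof.* We use the computation underlying the Xu–Zikatanov identity [14]. Given $y\in V$, put $y_J=y$, $z_j=P_jy_j$ and $y_{j-1}=y_j-z_j$. Then $Ey=y_{-1}$, and

$$A(BAy,y)=\|y\|_A^2-\|Ey\|_A^2=\sum_j\|z_j\|_A^2.\tag{5.3}$$

In particular, $\lambda_{\max}(BA)\le1$.

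Since $y=y_i+\sum_{j>i}z_j$ and $A(y_i,v_i)=A(z_i,v_i)$, every decomposition $v=\sum_iv_i$ satisfies

$$A(y,v)=\sum_{i\le j}A(v_i,z_j).$$

Lemma 4.4 and (5.3) give $|A(y,v)|\lesssim|||v|||\,A(BAy,y)^{1/2}$. Taking $v=y$ shows that $B$ is positive definite. For $y=(BA)^{-1}v$, both $A(y,v)$ and $A(BAy,y)$ equal $\langle B^{-1}v,v\rangle$. This proves the upper bound. ∎

### 5.3. Eigenvalue Distribution and Convergence

**Theorem 5.3.** *Let $d\ge2$, and assume (A), (B1) and (B2). Let $B$ be the V-cycle, or the BPX preconditioner with smoothers satisfying (5.1). Then $\lambda_{\max}(BA)\lesssim1$ and*

$$\lambda_{m_0+k}(BA)\gtrsim\frac1{\Phi(n/k)}\qquad(1\le k\le\dim V-m_0).$$

*In particular, $\kappa_{m_0}(BA)\lesssim\Phi(n)\lesssim L^2$. If (S) also holds, then*

$$\lambda_k(BA)\gtrsim(1+n/k)^{-2}\ \text{ for all }k\quad(d=2),\qquad \lambda_1(BA)\gtrsim h_{\min}^{d-2}\quad(d\ge3).$$

*Proof.* Lemmas 5.1 and 5.2 bound $\lambda_{\max}$. Together with Theorem 4.3, they give

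$$\langle B^{-1}v,v\rangle\lesssim\|v\|_A^2+\mathcal H(v)+\|v\|_{0,a}^2 .$$

On $W_k\cap\widetilde V$, the right-hand side is $\lesssim\Phi(n/k)\|v\|_A^2$ by Theorem 3.4 and (2.1). This subspace has codimension less than $m_0+k$, so the minimax principle applies.

Under (S), the term $\|v\|_{0,a}^2$ is absent from Theorem 4.3. For $d=2$ it is also absent from Theorem 3.4, so we can work on all of $W_k$. For $d\ge3$, use the last assertion of Theorem 3.4 on all of $V$. ∎

**Theorem 5.4.** *Under the hypotheses of Theorem 5.3, including (S), let $0<\eta\le1/2$. For every right-hand side and initial guess, PCG achieves $\|u-u_k\|_A\le\eta\|u-u_0\|_A$ with*

$$k\lesssim n+\log(1/\eta)\lesssim L+\log(1/\eta)\qquad(d=2),$$

$$k\lesssim\min\Bigl\{n+L+\log(1/\eta),\ \bigl(L+\log(1/\eta)\bigr)\log(e+n)\Bigr\}\qquad(d\ge3).$$

*Proof.* Put $m_1=\lceil n\rceil$. We have $\Phi(t)\lesssim(1+t)^2$ and $m_1!\ge(m_1/e)^{m_1}$. Hence, for fixed $C\ge1$,

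$$\sum_{j=1}^{m_1}\log\bigl(C\Phi(n/j)\bigr)\lesssim m_1+\sum_{j=1}^{m_1}\log(m_1/j)\le2m_1.\tag{5.4}$$

We apply (2.2) with suitable values of $m$. If a chosen $m$ is at least $\dim V$, then PCG terminates within $m$ steps and the corresponding bound is immediate.

For $d=2$, take $m=m_1$. Theorem 5.3 gives $\kappa_m\lesssim1$, and by (5.4) the product in (2.2) is at most $e^{Cm_1}$. This proves the first bound.

For $d\ge3$, each of the first $m_0$ factors in the product is $\lesssim h_{\min}^{2-d}\le e^{CL}$. With $m=m_0+m_1$ we have $\kappa_m\lesssim1$, and the product is at most $e^{C(L+n)}$. With $m=m_0$ we have $\sqrt{\kappa_m}\lesssim\log(e+n)$, and the product is at most $e^{CL}$. These two choices give the two entries of the minimum. ∎

**Remark 5.5.** In the numerical example of [5], two interior cubes touch at a single vertex. There are no singular edges, so $n=0$. Theorem 5.3 gives $\kappa_2(BA)\lesssim1$ for that example, where [5] gives $L^2$.

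## 6. Sharpness of the Estimates

Consider the resolved case, and suppose that some $K\in\mathcal T_0$ meets $\Gamma_D$ in exactly one $(d-2)$-face $\sigma$. Let $\mathcal T$ be a uniform refinement with largest element diameter $\bar h$, and order its bisections by generation. Put $a=1$ on $K$ and $a=\varepsilon$ elsewhere, with $0<\varepsilon<\bar h^3$.

Then $\sigma$ is the only singular face. Thus $n\eqsim L$ for $d=2$ and $n\eqsim\bar h^{2-d}$ for $d\ge3$. Write $\delta=\delta_\sigma$. If $v\in V$ vanishes at all vertices outside $K$, an inverse estimate gives

$$\|v\|_A^2\lesssim\|\nabla v\|_K^2+\bar h\|v\|_K^2.\tag{6.1}$$

**Theorem 6.1.** *In this example, both preconditioners satisfy $\lambda_k(BA)\lesssim1/\Phi(n/k)$ for all $k$. Consequently $\lambda_k(BA)\eqsim1/\Phi(n/k)$ for all $k>m_0$.*

*Proof.* We first show that both preconditioners satisfy

$$\langle B^{-1}v,v\rangle\gtrsim\min_{v=\sum v_i}\sum_i\|v_i\|_A^2.\tag{6.2}$$

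For BPX this follows from (5.2). For the V-cycle we use a known comparison with the additive method (cf. [15]). In the notation of (5.3),

$$\tfrac12\sum_j\|z_j\|_A^2\le A(y,y-Ey)=\sum_jA(P_jy,z_j).$$

Hence $A(BAy,y)\le4\sum_j\|P_jy\|_A^2$. Inverting this operator inequality and using (5.2) with $r_i=A$ gives (6.2).

Next we use an extension argument in the spirit of [10]. Given $v=\sum_iv_i$, let $\widetilde v_i$ retain only the nodal terms of $v_i$ whose vertices lie in $K$. Then $\widetilde v=\sum_i\widetilde v_i$ equals $v$ on $K$.

The norm $[\widetilde v_i]_i$, computed for the coefficient $1$, is $\lesssim\|\nabla v_i\|_K$. This holds because $v_i$ vanishes at a vertex of each element of $\mathcal T_i$ in $K$; for $i=0$ it vanishes on $\sigma$. Lemma 4.4 with coefficient $1$ therefore gives $\|\nabla\widetilde v\|_\Omega^2\lesssim\sum_i\|v_i\|_A^2$. For that coefficient the contact $(K,\Gamma_D,\sigma)$ is regular. Lemma 3.3(1), applied to $\widetilde v$, and (6.2) yield

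$$\int_K\frac{v^2}{(\delta+\bar h)^2}\lesssim\langle B^{-1}v,v\rangle.\tag{6.3}$$

We now construct test functions. Fix $r_0>0$ and a nonempty relatively open set $\sigma_0\subset\sigma$ such that $K$ coincides with a wedge with edge $\sigma$ in $U(y,r_0)$ for all $y\in\sigma_0$. For $y\in\sigma_0$ and $2\bar h\le\rho<r\le r_0$, put $t=\log(r/\rho)$ and

$$g(x)=\Bigl(1-\frac{|x-y|}r\Bigr)_+\Bigl(\min\Bigl\{\log\frac r{\delta(x)},\ \log\frac{\delta(x)}\rho\Bigr\}\Bigr)_+ .$$

Let $v\in V$ equal $g$ at the vertices in $K$ and vanish at the others.

We have $|\nabla g|\le2/\delta$, and $\delta$ varies by at most a factor two on each element meeting the support of $g$. So on $K$ we have $|\nabla v|\lesssim1/\delta$ and $|v-g|\lesssim1$. The support of $v|_K$ lies in $U(y,2r)\cap\{\rho/2\le\delta\le2r\}$.

If $t$ exceeds a fixed constant, then $v\gtrsim t$ on $K\cap U(y,r/2)\cap\{\rho e^{t/3}\le\delta\le re^{-t/3}\}$. Integration in cylindrical coordinates gives

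$$\|\nabla v\|_K^2\lesssim r^{d-2}t,\qquad \int_K\frac{v^2}{(\delta+\bar h)^2}\gtrsim r^{d-2}t^3.\tag{6.4}$$

If $n/k$ is bounded, the claim follows from $\lambda_{\max}\lesssim1$. Otherwise we choose $k$ test functions whose supports in $K$ do not overlap and for which $t^2\gtrsim\Phi(n/k)$:

- For $d=2$, divide $[\bar h,r_0]$ into $k$ intervals $[\rho/2,2r]$ of equal logarithmic length.
- For $d\ge3$, take $\rho=2\bar h$, $r=ck^{-1/(d-2)}$ with $c$ small, and $k$ points of $\sigma_0$ at mutual distances at least $4r$.

On their span, (6.1), (6.3) and (6.4) give

$$\|v\|_A^2\lesssim\bigl(\Phi(n/k)^{-1}+\bar h\bigr)\langle B^{-1}v,v\rangle .$$

Since $\bar h\lesssim1/\Phi(n)$, the minimax principle proves the upper bound for $\lambda_k$. The lower bound is Theorem 5.3. ∎

Bounds on the eigenvalues up to constants do not by themselves force PCG to be slow. The next result shows that the term $L$ in Theorem 5.4 is nevertheless necessary for BPX in the plane.

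**Theorem 6.2.** *In this example let $d=2$, let $B$ be the BPX preconditioner, and take $\langle b,v\rangle=\int_Kv$ and $u_0=0$. There is $c>0$ such that, for all sufficiently large $L$,*

$$\|u-u_k\|_A\ge\tfrac12\|u\|_A\qquad\text{for }k\le cL .$$

*Proof.* Let $v\in V$ equal $(\log(\delta/(2\bar h)))_+$ at the vertices in $K$ and vanish at the others. Then $\langle b,v\rangle\gtrsim L$, and $\|v\|_A^2\lesssim L$ by (6.1). Hence $\|u\|_A^2\gtrsim L$.

Give $X=\prod_iV_i$ the inner product $\sum_ir_i$, and let $S:X\to V$ be summation. Then $B=SS^*$. Put $G=S^*AS$, and let $W$ multiply the $i$th component by $h_i^{-1/4}$. Lemma 4.4, applied to the pairs $i\le j$ and $i>j$ separately, gives $\|WGW^{-1}\|\lesssim1$.

For $z\in V_i$ we have $|\langle b,z\rangle|\lesssim h_i^2[z]_i$. There are $\lesssim4^l$ indices with $h_i\eqsim2^{-l}$, so

$$\|WS^*b\|_X^2\lesssim\sum_ih_i^{7/2}\lesssim1 .$$

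Let $1\le k\le L$. The PCG iterate is $u_k=q(BA)Bb=Sx$, where $x=q(G)S^*b$ and

$$1-\lambda q(\lambda)=\prod_j(1-\lambda/\theta_j).$$

The product runs over at most $k$ Ritz values, in increasing order. By interlacing and Theorem 5.3, $\theta_j\ge\lambda_j\gtrsim(j/L)^2$. Expanding $q$ in powers of $\lambda$ gives

$$\|Wx\|_X\lesssim\prod_j(1+C/\theta_j)\le(C_2L/k)^{2k}.\tag{6.5}$$

Fix $\zeta\in(0,1)$, and let $\mathcal T'$ be a uniform refinement of $\mathcal T_0$, coarser than $\mathcal T$, with mesh size $\eqsim\bar h^\zeta$. Write $u_k=u'+u''$, where $u'$ collects $x_0$ and the components from the bisections that produce $\mathcal T'$. All other components have $h_i\lesssim\bar h^\zeta$. Lemma 4.4 and (6.5) give

$$\|u''\|_A\lesssim\bar h^{\zeta/4}(C_2L/k)^{2k}.$$

Since $c\log(C_2/c)\to0$ as $c\to0$, there is $c=c(\zeta)>0$ such that $\|u''\|_A\le1$ for $k\le cL$ and large $L$.

The function $u'$ is piecewise linear on $\mathcal T'$ and vanishes at the vertex $\sigma$. The discrete Sobolev inequality [2, Lemma 2.3] bounds its oscillation on $K$ by $C(1+\zeta L)^{1/2}\|\nabla u'\|_K$. Therefore $|\langle b,u'\rangle|\lesssim(1+\zeta L)^{1/2}\|u'\|_A$. Galerkin orthogonality gives $\|u_k\|_A\le\|u\|_A$ and

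$$\|u_k\|_A^2=\langle b,u_k\rangle\le C(1+\zeta L)^{1/2}(\|u\|_A+1)+\|u\|_A .$$

Since $\|u\|_A^2\gtrsim L$, the right-hand side is at most $\frac34\|u\|_A^2$ if $\zeta$ is small and $L$ is large. Hence $\|u-u_k\|_A^2=\|u\|_A^2-\|u_k\|_A^2\ge\frac14\|u\|_A^2$. ∎

## 7. Conclusion

For coefficients satisfying (A), the small eigenvalues of the local V-cycle and of the scaled local BPX preconditioner are controlled by Hardy inequalities where cells touch. This holds whether or not the grids resolve the cells. Apart from $m_0$ eigenvalues, only singular faces of codimension two cause deterioration, and the bound $1/\Phi(n/k)$ is attained on uniform grids for every $k$. Under (S), PCG needs $O(L+\log(1/\eta))$ steps in two dimensions, and also in higher dimensions when there are no singular faces. The constants depend on the number and shape of the cells, and partitions with cusps are not covered.

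## References

1. O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48 (1986), 499–523.
2. J. H. Bramble and J. Xu, Some estimates for a weighted $L^2$ projection, *Math. Comp.* 56 (1991), 463–476.
3. J. Cheeger, A lower bound for the smallest eigenvalue of the Laplacian, in *Problems in Analysis*, Princeton University Press, 1970, 195–199.
4. H. Chen, X. Xu and W. Zheng, Local multilevel methods for second-order elliptic problems with highly discontinuous coefficients, *J. Comput. Math.* 30 (2012), 223–248.
5. L. Chen, M. Holst, J. Xu and Y. Zhu, Local multilevel preconditioners for elliptic equations with jump coefficients on bisection grids, *Comput. Vis. Sci.* 15 (2012), 271–289; arXiv:1006.3277.
6. L. Chen, R. H. Nochetto and J. Xu, Optimal multilevel methods for graded bisection grids, *Numer. Math.* 120 (2012), 1–34.
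7. J. R. Dorronsoro, A characterization of potential spaces, *Proc. Amer. Math. Soc.* 95 (1985), 21–31.
8. M. Dryja, M. V. Sarkis and O. B. Widlund, Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions, *Numer. Math.* 72 (1996), 313–348.
9. T. V. Kolev, J. Xu and Y. Zhu, Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients, arXiv:1411.7092.
10. P. Oswald, On the robustness of the BPX-preconditioner with respect to jumps in the coefficients, *Math. Comp.* 68 (1999), 633–650.
11. R. Scheichl, P. S. Vassilevski and L. T. Zikatanov, Multilevel methods for elliptic problems with highly varying coefficients on nonaligned coarse grids, *SIAM J. Numer. Anal.* 50 (2012), 1675–1694.
12. J. Xu, Iterative methods by space decomposition and subspace correction, *SIAM Rev.* 34 (1992), 581–613.
13. J. Xu and Y. Zhu, Uniform convergent multigrid methods for elliptic problems with strongly discontinuous coefficients, *Math. Models Methods Appl. Sci.* 18 (2008), 77–105.
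14. J. Xu and L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, *J. Amer. Math. Soc.* 15 (2002), 573–597.
15. L. Zikatanov, Two-sided bounds on the convergence rate of two-level methods, *Numer. Linear Algebra Appl.* 15 (2008), 439–454.
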